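# Second-Order Optimal Procedures for Sequential Joint Detection and Estimation in Laplacian and Generalized Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of sequentially identifying a noise distribution and estimating a random location parameter, under constraints on the error probabilities and the mean-squared error. Fisher's information does not depend on the location, so we ask whether data-dependent stopping is still useful once the noise has been identified. The noise is generalized Gaussian with shapes in $(1/2,2]$ and smallest shape $\gamma<3/2$. The parameter has $K$ independent coordinates with a regular prior, and the detection levels are small but not exponentially small. We determine the minimal average run-length up to and including its second-order term, which diverges. Of the samples that the best two-step procedure needs beyond the Cramér–Rao sample size, optimal stopping asymptotically saves the fraction $(\gamma-1/2)/K$. For a scalar parameter in Laplacian noise, this is one half. The calibrated rule of Reinhard, Fauß and Zoubir achieves at best three quarters of this saving, so its distance from the optimum is unbounded. The same cost function with a constant threshold and slightly randomized coefficients achieves all of it.

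## 1. Introduction

A signal level often has to be estimated in noise whose distribution is only known to be one of a few candidates. Identifying the noise and estimating the level are then coupled tasks. If samples are costly, both should be completed as early as the required accuracy permits.

Reinhard, Fauß and Zoubir [1] treat this problem in their last example, in which the noise is Gaussian or Laplacian. The Laplacian model has no low-dimensional sufficient statistic, so their design of strictly optimal procedures does not apply. They use an asymptotically optimal (AO) rule instead, and its distance from the optimum is left unknown.

This example has a special feature. Sequential estimators usually save samples because Fisher's information varies with the unknown parameter. In a location model it is constant. To first order, one could therefore identify the noise and then stop at a sample size fixed in advance for that noise. This raises the question studied here: *how many samples can be saved by continuing to look at the data, and does the AO rule save them?*

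### 1.1. State-of-the-Art

Optimal sequential joint detection and estimation was studied in [2, 3, 4], and a recent survey is [5]. The rule of [1] builds on the first-order theory of Bickel and Yahav [6]. For pure estimation in one-parameter exponential families with conjugate priors, Woodroofe [7] showed that rules of this type lose only $o(1)$ times the cost of one sample.

Stopping when the observed precision reaches a fixed level is an old idea [8]. In smooth scalar models, Takeuchi and Akahira [9] showed that stopping can recover the loss of information due to statistical curvature. A geometric theory is given in [10]. That loss amounts to a bounded number of samples, and its analysis needs derivatives of the log-likelihood that do not exist here. Non-regular sequential procedures have been studied for densities with bounded support, for example in [11].

For fixed sample sizes, information losses of order $\sqrt n$ in the Laplacian model go back to Fisher [12]; see also [13]. Second-order risks of location estimators were studied by Burnashev [14], and we claim no novelty for the fixed-sample expansion used below as a benchmark. Fractional Brownian motion is known to govern the first-order theory of cusps with infinite Fisher information [15]. Here the information is finite, and this process appears at second order.

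We are not aware of an earlier second-order solution of the sequential problem for the noise considered here, even for pure estimation in Laplacian noise.

### 1.2. Contributions and Outline

Under the assumptions of Section 2.1, we find the average run-length to second order for three designs: the optimal procedure, the best calibrated AO rule, and the best two-step procedure. For a scalar parameter, let $N$ be the Cramér–Rao sample size of a Laplacian hypothesis, and suppose that no candidate has a smaller shape. The contributions of this hypothesis to the three run-lengths are
$$N+\sqrt{N/\pi},\qquad N+\tfrac54\sqrt{N/\pi},\qquad N+2\sqrt{N/\pi},$$
up to $o(\sqrt N)$. In general, the score fluctuates locally like a fractional Brownian motion. The fraction of the excess that stopping can remove is its Hurst index divided by the dimension.

Section 2 formulates the problem and derives an exact identity for the average run-length. Section 3 proves the lower bounds, and Section 4 shows that they are attained. Examples are given in Section 5 and conclusions in Section 6. The technical lemmas are proved in the appendices.

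## 2. Problem Formulation

There are $M\ge1$ hypotheses with prior probabilities $p_m>0$:
$$\mathrm H_m:\quad X_n=\Theta+\varepsilon_n\in\mathbb R^K,\qquad n\ge1 .$$
Under $\mathrm H_m$, all coordinates of $\Theta,\varepsilon_1,\varepsilon_2,\ldots$ are independent. Those of $\Theta$ have density $\rho_m$, and those of the noise have density
$$f_m(x)\propto\exp(-|x/s_m|^{\gamma_m}).$$
The shapes $\gamma_m=1$ and $\gamma_m=2$ give Laplacian and Gaussian noise.

### 2.1. Notations and Assumptions

We write $P_m$ and $\mathsf E_m$ for probability and expectation under $\mathrm H_m$. The nominal detection and estimation error levels are $\bar\alpha_m$ and $\bar\beta_m$. They depend on a parameter $t\to0$, while the model is fixed. The letter $C$ denotes constants that do not depend on $t$. The following assumptions are in force throughout.

- **A1.** The pairs $(\gamma_m,s_m)$ are distinct, $\gamma_m\in(1/2,2]$, and $h:=\min_m\gamma_m-1/2<1$.
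- **A2.** Each $\rho_m$ is absolutely continuous on $\mathbb R$ and has finite variance. For some $\varrho>1$, it holds that $\int|\rho_m'/\rho_m|^{2\varrho}\rho_m<\infty$.
- **A3.** The ratios $\bar\beta_m/t$ are positive constants, $\bar\alpha_m=o(t^h)$, and $\log(1/\bar\alpha_m)=o(1/t)$.

For example, A3 holds if all levels equal $t$. The score and Fisher's information of the noise are
$$\psi_m(x)=-\frac{f_m'(x)}{f_m(x)}=\gamma_ms_m^{-\gamma_m}\operatorname{sign}(x)|x|^{\gamma_m-1},\qquad I_m=\int\psi_m^2f_m<\infty .$$
If $\gamma_m=h+1/2$, let
$$\kappa_m=f_m(0)\int\bigl(\psi_m(x-1)-\psi_m(x)\bigr)^2dx\in(0,\infty),$$
and let $\kappa_m=0$ otherwise. Finally, define
$$N_m=\frac{K}{I_m\bar\beta_m},\qquad c_m=\frac{\kappa_m}{I_m}\,\frac{2^{2h-1}\Gamma(h+\frac12)}{\sqrt\pi},\qquad \Delta_m=c_mI_m^{-h}N_m^{1-h}. \tag{1}$$
Here $N_m$ is the Cramér–Rao sample size. The sum $\sum_mp_m\Delta_m$ is a positive multiple of $t^{h-1}$.

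### 2.2. Policies and Performance Measures

Let $\mathcal F_n$ be generated by $X_1,\ldots,X_n$ and by an independent randomization available at time zero. A policy consists of a stopping time $\tau$, together with a decision $\delta$ and an estimate $\hat\theta$ that are $\mathcal F_\tau$-measurable. As in [1], its errors are
$$\alpha^m=P_m(\delta\ne m),\qquad \beta^m=\mathsf E_m\bigl[\mathbf 1_{\{\delta=m\}}\|\hat\theta-\Theta\|^2\bigr].$$
It is *feasible* if $\alpha^m\le\bar\alpha_m$ and $\beta^m\le\bar\beta_m$ for all $m$. The aim is to minimize $\mathsf E[\tau]=\sum_mp_m\mathsf E_m[\tau]$ over feasible policies.

A *two-step policy* satisfies $\tau=n_\delta$ for constants $n_1,\ldots,n_M$. Its sample size depends on the data only through the decision. Fixed-sample policies are a special case.

To define the second class of interest, let $p_{m,n}=P(\mathrm H_m\mid\mathcal F_n)$. Let $V_{m,n}$ be the average of the $K$ posterior variances under $\mathrm H_m$. For positive coefficients $\lambda_m,\mu_m$, the cost function of [1] is
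$$g_n=\min_mD_{m,n},\qquad D_{m,n}=\sum_{i\ne m}\lambda_ip_{i,n}+\mu_mp_{m,n}KV_{m,n}.$$
The *threshold policy* with exponent $k\in\{0,1\}$ stops at
$$\tau=\min\{n\ge0:\ g_n\le(n+1)^k\}. \tag{2}$$
It decides for a minimizer of $D_{m,\tau}$ and reports the posterior mean under that hypothesis. The AO rule of [1] is the case $k=1$.

Threshold policies may be *dithered*. This means that each $\mu_m$ is multiplied at time zero by an independent uniform variable on $[1,1+t]$. Dithering serves only to make the errors continuous in the coefficients.

### 2.3. Reduction to the Posterior Variance

Fix $m$, work under $P_m$, and drop the index $m$ where possible. The posterior is a product of $K$ densities. Let $J_n$ be the average of their Fisher informations, where the Fisher information of a density $\omega$ is $\int(\omega')^2/\omega$. Define
$$R_n=J_n-\frac1{V_n},\qquad Q_n=J_n-2nI+n^2I^2V_n .$$

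**Lemma 1.** *It holds that $R_n\ge0$. For every stopping time with finite mean, $\mathsf E_m[J_\tau]=J_0+I\,\mathsf E_m[\tau]$.*

A proof is given in Appendix A. We use the normalized quantities
$$\sigma=(NI)^{-1/2},\quad \eta=\sigma^h,\quad \tilde n=\frac nN,\quad v_n=\frac{V_n}{\sigma^2},\quad r_n=\sigma^2R_n,\quad q_n=\sigma^2Q_n,\quad y_n=\frac{|1-v_n|}{\sqrt{v_n}} .$$
Thus $\eta^2\asymp t^h$ and $\Delta=cN\eta^2$. Expanding the square shows that
$$q_n=r_n+\frac{(\tilde nv_n-1)^2}{v_n}. \tag{3}$$
Since $1/v_n=2-v_n+y_n^2$, Lemma 1 becomes
$$\mathsf E_m[\tilde\tau]+\sigma^2J_0=\mathsf E_m\bigl[2-v_\tau+y_\tau^2\bigr]+\mathsf E_m[r_\tau]. \tag{4}$$
With $A=\{\delta=m\}$, we also have
$$\beta^m\ge\bar\beta_m\,\mathsf E_m[\mathbf 1_Av_\tau], \tag{5}$$
with equality if the estimate is the posterior mean.

Identity (4) is a sequential Bayesian Cramér–Rao bound, in the spirit of [16, 17], with both remainders retained. The term $y_\tau^2$ measures how much the precision varies between runs. The term $r_\tau$ measures how far the posterior is from an isotropic Gaussian. It will turn out that stopping can remove the first term but not the second.

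## 3. Lower Bounds on the Average Run-Length

For $\chi\in[0,1]$, let
$$T(\chi)=\sum_{m=1}^Mp_m\Bigl[N_m+\Bigl(1-(1-\chi^2)\frac hK\Bigr)\Delta_m\Bigr].$$

**Theorem 1.** *Under A1–A3, every family of feasible policies satisfies*
$$\mathsf E[\tau]\ge T(\chi)-o(t^{h-1})$$
*with the following values of $\chi$:*

1. *$\chi=0$ for arbitrary policies;*
2. *$\chi=1/2$ for threshold policies with $k=1$, provided that $\log(1+\max_i\lambda_i)=o(1/t)$ or that all detection constraints hold with equality;*
3. *$\chi=1$ for two-step policies.*

The second case covers the calibration sought in [1], in which all constraints hold with equality. The proof needs four auxiliary results. The first two describe the posterior of the parameter under $P_m$.

**Lemma 2.** *For all $L\ge1$, the $L^\varrho(P_m)$-norm of $\max_{n\le L}Q_n$ is at most $CL^{1-h}$.*

**Lemma 3.** *There are random variables $(G_t,U_t)$ that converge in distribution to a pair $(G,U)$ with*
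$$G\sim\mathcal N(0,hc/K),\qquad \mathsf E[U]=c,$$
*and have the following property. For every family of random indices $\nu$ with $\tilde\nu\to1$ in probability,*
$$\tilde\nu v_\nu=1+\eta G_t+o_P(\eta),\qquad q_\nu=\eta^2U_t+o_P(\eta^2).$$
*In particular, by (3), $r_\nu/\eta^2$ converges in distribution to $U-G^2$, whose mean is $(1-h/K)c$.*

Both lemmas are proved in Appendix C, using the estimates of Appendix B. The next lemma is proved in Appendix D.

**Lemma 4.** *There is $a_0>0$ such that, for all $n$,*
$$P_m\Bigl(\sup_{j\ge n}(1-p_{m,j})>e^{-a_0n}\Bigr)\le Ce^{-a_0n}.$$

For a threshold policy, write
$$a_m=\frac{N_m^k}{\mu_m\bar\beta_m},\qquad \mathcal C_n=\bigl\{(1+\max_i\lambda_i)(1-p_{m,n})\le t\bigr\}.$$
Suppose that $\log(1+\max_i\lambda_i)=o(1/t)$. For small $t$, Lemma 4 gives
$$P_m(\mathcal C_j\text{ fails for some }j\ge n)\le Ce^{-a_0n},\qquad n\ge N/2. \tag{6}$$
On $\mathcal C_n$, with or without dithering,
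$$(1-t)N^kv_n/a\le D_{m,n}\le t+(1+t)N^kv_n/a. \tag{7}$$
The left inequality requires only $p_{m,n}\ge1-t$.

**Lemma 5.** *Consider threshold policies with $\log(1+\max_i\lambda_i)=o(1/t)$. Suppose that $P_m(A)\to1$ and $\tilde\tau\to1$ in $P_m$-probability. Then*
$$v_\tau=1+d+\chi\eta G_t+o_P(\eta), \tag{8}$$
*where $\chi=k/(k+1)$ and $d=a^{1/(k+1)}-1$.*

*Proof.* On $A$, we have $D_{m,\tau}\le(\tau+1)^k$. If $\tau\ge1$, we also have $D_{m,\tau-1}>\tau^k$. By (6) and (7), with probability tending to one,
$$(1-Ct)v_\tau\le a\tilde\tau^k\le(1+Ct)v_{\tau-1}.$$
Lemma 3, applied at $\tau$ and $\tau-1$, gives $v_\tau\to1$ and $v_{\tau-1}=v_\tau+o_P(\eta)$. Hence $a\tilde\tau^k=v_\tau+o_P(\eta)$, and $a\to1$. Multiplying by $v_\tau^k$ and using Lemma 3 again yields
$$v_\tau^{k+1}=a(1+\eta G_t)^k+o_P(\eta).$$
Taking the $(k+1)$th root proves (8). ∎

*Proof of Theorem 1.* It suffices to consider sequences $t\to0$ along which $\mathsf E[\tau]\le T(1)$.

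The first integrand on the right of (4) equals $1/v_\tau$ and is positive. Restricting it to $A$ and using (5) gives
$$\mathsf E_m[\tilde\tau]\ge1-2\bar\alpha_m-\sigma^2J_0+\mathsf E_m[\mathbf 1_Ay_\tau^2]+\mathsf E_m[r_\tau]. \tag{9}$$
By A1 and A3, $2\bar\alpha_m+\sigma^2J_0=o(\eta^2)$. Since (9) holds for every $m$ and $\mathsf E[\tau]\le T(1)$, it follows that
$$\mathsf E_m[\tilde\tau]=1+O(\eta^2),\qquad \mathsf E_m[\mathbf 1_Ay_\tau^2]=O(\eta^2).$$
The second relation shows that $v_\tau\to1$ in probability. The first shows that $\tilde\tau=O_P(1)$, so $q_\tau=O_P(\eta^2)$ by Lemma 2. By (3), $\tilde\tau\to1$ in probability. Lemma 3 and Fatou's lemma now give
$$\liminf\eta^{-2}\mathsf E_m[r_\tau]\ge(1-h/K)c. \tag{10}$$
Inserting (10) into (9), multiplying by $p_mN_m$ and summing proves Statement 1.

For Statement 2, note that every threshold policy satisfies
$$\sum_ip_i\lambda_i\alpha^i\le\mathsf E[g_\tau]\le\mathsf E[\tau]+1. \tag{11}$$
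If all detection constraints hold with equality, (11) and A3 imply $\log(1+\max_i\lambda_i)=o(1/t)$. Lemma 5 therefore applies under either condition, and (8) holds with $\chi=1/2$.

For Statement 3, we have $\tau=n_m$ on $A$. Lemma 3 then gives (8) with $\chi=1$ and $d=N/n_m-1$.

In both cases, $d$ is deterministic. Pass to a subsequence along which $d/\eta\to d_0\in[-\infty,\infty]$. By Fatou's lemma,
$$\liminf\eta^{-2}\mathsf E_m[\mathbf 1_Ay_\tau^2]\ge\mathsf E[(d_0+\chi G)^2]\ge\chi^2hc/K.$$
Together with (9) and (10), this proves Statements 2 and 3. ∎

Equation (8) explains the three values of $\chi$. A fixed sample size leaves the fluctuation $\eta G_t$ of the posterior variance untouched, and a constant threshold removes it. The threshold $n+1$ rises while the procedure waits for an unusually large variance to fall. It therefore removes only half of the fluctuation, and hence three quarters of its square.

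## 4. Optimal Choice of the Cost Coefficients

The next theorem shows that all three bounds are attained. Let
$$\Lambda=e^{1/\sqrt t}/\min_i\bar\alpha_i,$$
so that $\log\Lambda=o(1/t)$ by A3.

**Theorem 2.** *Assume A1–A3, and let $t$ be sufficiently small.*

1. *For each $k\in\{0,1\}$, there are $a_m\in[1-\eta_m,1+\eta_m]$ such that the dithered threshold policy with*
$$\lambda_m=\Lambda,\qquad \mu_m=\frac{N_m^k}{a_m\bar\beta_m}$$
*satisfies $\alpha^m\le\bar\alpha_m$ and $\beta^m=\bar\beta_m$ for all $m$, and*
$$\mathsf E[\tau]=T\bigl(k/(k+1)\bigr)+o(t^{h-1}).$$
2. *There is a feasible two-step policy with $\mathsf E[\tau]=T(1)+o(t^{h-1})$.*

*Proof.* By Theorem 1, only feasibility and the upper bounds need to be shown.

For Statement 1, first let $(a_1,\ldots,a_M)$ be an arbitrary $t$-dependent point of the stated box. The estimates below are then uniform over the box. Fix $m$, and put $n_1=\lceil3N\rceil$ and $\nu=\min\{\tau,n_1\}$.

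*Step 1: long runs and detection errors.* By (7), for small $t$,
$$v_n\ge1-2\eta\qquad\text{on }\mathcal C_n\cap\{\tau>n\},\quad n\ge N. \tag{12}$$
If $n\ge n_1$ and $v_n\ge1/2$, then $\tilde nv_n\ge3/2$, and (3) gives $q_n\ge\tilde n^2/18$. By Lemma 2, the $L^\varrho$-norm of $q_n$ is at most $C\eta^2\tilde n^{1-h}$. Markov's inequality and (6) yield
$$P_m(\tau>n)\le C\eta^{2\varrho}\tilde n^{-(1+h)\varrho}+Ce^{-a_0n},\qquad n\ge n_1 .$$
Consequently,
$$P_m(\tau\ne\nu)=o(\eta^2),\qquad \mathsf E_m[\tau-\nu]=o(N\eta^2). \tag{13}$$
In particular, $\mathsf E[\tau]=O(1/t)$. By (11), $\alpha^m\le Ct^{-1}e^{-1/\sqrt t}\bar\alpha_m$, so the detection constraints hold.

*Step 2: uniform integrability.* Let $\mathcal G=A\cap\bigcap_{n\ge N}\mathcal C_n$. By (6) and Step 1, $P_m(\mathcal G^c)$ tends to zero faster than every power of $t$.

On $A\cap\{\tau<N\}$, we have $\Lambda(1-p_{m,\tau})\le D_{m,\tau}\le N+1$, so $p_{m,\tau}\ge1-t$. The left inequality in (7) gives
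$$v_\tau\le1+2\eta\qquad\text{on }A\cap\{\tau<N\}. \tag{14}$$
Put $\mathcal E=\eta+\max_{n\le n_1}\sqrt{q_n}$. By Lemma 2, $\mathcal E^2/\eta^2$ is bounded in $L^\varrho$. By (3),
$$|\tilde nv_n-1|\le \mathcal E\sqrt{v_n},\qquad n\le n_1. \tag{15}$$

On $\mathcal G$, it holds that $\tilde\nu\le1+C\mathcal E$. This is immediate if $\nu-1<N$. Otherwise, it follows from (12) and (15) at $n=\nu-1$. We next show that $y_\nu\le C\mathcal E$ on $\mathcal G$, by distinguishing three cases.

- If $v_\nu\le1$, then $1-v_\nu\le|1-\tilde\nu v_\nu|+(\tilde\nu-1)^+v_\nu\le C\mathcal E\sqrt{v_\nu}$.
- If $v_\nu>1$ and $\tilde\nu\ge1$, then $v_\nu-1\le\tilde\nu v_\nu-1\le \mathcal E\sqrt{v_\nu}$.
- If $v_\nu>1$ and $\tilde\nu<1$, then $\nu=\tau$ and (14) applies.

On $\mathcal G^c$, use the bound $y_\nu^2\le v_\nu+1/v_\nu\le v_\nu+2\tilde\nu+q_\nu$, which follows from (3). For $n\ge1$, we have $V_n\le\mathsf E_m[\|\varepsilon_1\|^2\mid\mathcal F_n]$, and $V_0$ is a constant. Hence $\mathsf E_m[v_\nu^2]\le Ct^{-2}$. Hölder's inequality gives $\mathsf E_m[\mathbf 1_{\mathcal G^c}y_\nu^2]=o(\eta^2)$.

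Thus $y_\nu^2/\eta^2$ is uniformly integrable along every sequence $t\to0$. So is $r_\nu/\eta^2$, because $r_\nu\le \mathcal E^2$. So is $(v_\nu-1)/\eta$, because $|v_\nu-1|\le y_\nu+y_\nu^2$.

*Step 3: calibration.* Step 2, (13) and (15) show that $v_\nu\to1$ and $\tilde\tau\to1$ in probability. Hence (8) holds, also with $\nu$ in place of $\tau$. Since $d=O(\eta)$ and $\mathsf E[G]=0$, uniform integrability gives $\mathsf E_m[v_\nu]=1+d+o(\eta)$.

The posterior variance is a nonnegative supermartingale. Together with (5), this yields
$$\mathsf E_m[\mathbf 1_{A\cap\{\tau=\nu\}}v_\nu]\le\beta^m/\bar\beta_m\le\mathsf E_m[v_\nu]. \tag{16}$$
The event omitted on the left has probability $o(\eta^2)$. By uniform integrability of $(v_\nu-1)/\eta$, the outer terms differ by $o(\eta)$. Therefore,
$$\beta^m/\bar\beta_m=a_m^{1/(k+1)}+o(\eta_m). \tag{17}$$
It follows that $\beta^m-\bar\beta_m$ is negative on the face $a_m=1-\eta_m$ of the box and positive on the opposite face.

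For fixed $t$, the law of the dithered coefficients is continuous in $(a_1,\ldots,a_M)$ with respect to total variation. Given these coefficients, the estimation error is at most $KV_0$. Hence each $\beta^m$ is continuous. The Poincaré–Miranda theorem [18] states that a continuous map from a box in $\mathbb R^M$ to $\mathbb R^M$ has a zero if, for every $m$, its $m$th component has opposite signs on the $m$th pair of faces. We can therefore choose a point at which $\beta^m=\bar\beta_m$ for all $m$.

*Step 4: run-length.* At this point, (17) gives $d=o(\eta)$, and (16) gives $\mathsf E_m[v_\nu]\ge1$. Apply (4) to $\nu$, and use (8), Lemma 3 and Step 2:
$$\mathsf E_m[\tilde\nu]\le1+\mathsf E_m[y_\nu^2]+\mathsf E_m[r_\nu]=1+c\eta^2\Bigl(\chi^2\frac hK+1-\frac hK\Bigr)+o(\eta^2).$$
Together with (13), this proves Statement 1.

For Statement 2, let $n$ be deterministic with $\tilde n\to1$. By Lemma 1,
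$$\mathsf E_m[q_n]=\sigma^2J_0-\tilde n+\tilde n^2\,\mathsf E_m[v_n].$$
By Lemmas 2 and 3, the left side is $c\eta^2+o(\eta^2)$. Hence $\mathsf E_m[v_n]=1/\tilde n+c\eta^2+o(\eta^2)$.

For fixed $\epsilon>0$ and small $t$, the sample sizes $n_m=\lceil N_m(1+(c_m+\epsilon)\eta_m^2)\rceil$ thus meet the estimation constraints. Decide for the most probable hypothesis at time $\min_mn_m$. By Lemma 4 and A3, the detection constraints hold as well. Letting $\epsilon\to0$ sufficiently slowly completes the proof. ∎

Let $T^\star$ be the infimum of $\mathsf E[\tau]$ over all feasible policies, and let $T^{\rm TS}$ be the infimum over feasible two-step policies. Let $T^{\rm AO}$ be the infimum over feasible, possibly dithered, threshold policies with $k=1$ and $\max_i\lambda_i\le\Lambda$. Theorems 1 and 2 give the answer to the question of Section 1.

**Corollary 1.** *Under A1–A3, as $t\to0$,*
$$\frac{T^{\rm TS}-T^\star}{T^{\rm TS}-\sum_mp_mN_m}\to\frac hK,\qquad \frac{T^{\rm TS}-T^{\rm AO}}{T^{\rm TS}-T^\star}\to\frac34,$$
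*and*
$$T^{\rm AO}-T^\star\sim\frac h{4K}\sum_mp_m\Delta_m\to\infty .$$
*The policy of Theorem 2 with $k=0$ has average run-length $T^\star+o(t^{h-1})$.*

In these models, the agreement between the AO and the optimal run-length stated in [1, Theorem 4] can thus be achieved for their ratio, but not for their difference.

## 5. Examples

The values in this section follow from the expansions. They are not simulation results.

### 5.1. Gaussian versus Laplacian Noise

The last example of [1] has $K=1$ and two equally likely hypotheses. The noise is Gaussian or Laplacian with variance $4$, and the prior is a Gamma distribution with shape $2.1$. Assumption A1 holds with $h=1/2$, and A2 holds for $1<\varrho<1.05$.

Let all four nominal levels equal $t$. For the Gaussian hypothesis, $N_1=4/t$ and $\Delta_1=0$. For the Laplacian hypothesis, $s_2=\sqrt2$, $I_2=s_2^{-2}$ and $\kappa_2=2s_2^{-3}$. This gives $N_2=2/t$ and $\Delta_2=2\sqrt{N_2/\pi}$. Up to $o(t^{-1/2})$,
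$$T^\star=\frac3t+\frac12\sqrt{\frac2{\pi t}},\qquad T^{\rm AO}=\frac3t+\frac58\sqrt{\frac2{\pi t}},\qquad T^{\rm TS}=\frac3t+\sqrt{\frac2{\pi t}} .$$

### 5.2. Other Shapes and Dimensions

The table lists the limiting excess over $\sum_mp_mN_m$, relative to that of the best two-step policy.

| Smallest shape | $K$ | Two-step | AO rule | Optimal |
|---|---|---|---|---|
| $3/4$ | 1 | 1 | $13/16$ | $3/4$ |
| $1$ | 1 | 1 | $5/8$ | $1/2$ |
| $5/4$ | 1 | 1 | $7/16$ | $1/4$ |
| $1$ | 2 | 1 | $13/16$ | $3/4$ |

The factor $1/K$ arises because a single stopping time can stabilize only the sum of the $K$ posterior variances. For $K=1$, the removable fraction tends to one as the smallest shape tends to $3/2$. This is consistent with the complete recovery known in smooth models [9].

## 6. Conclusions

For location estimation in generalized Gaussian noise under A1–A3, we have determined the minimal average run-length to second order without using a sufficient statistic. Data-dependent stopping saves an unbounded number of samples although Fisher's information is constant. The AO rule of [1] obtains at best three quarters of the saving. Replacing its threshold $n+1$ by a constant and recalibrating obtains the rest.

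The results are asymptotic and give no error bound at fixed nominal levels. They do not cover a smallest shape of exactly $3/2$ or detection levels outside A3.

## Appendix A. Proof of Lemma 1

Let $K=1$ and $\ell=\rho'/\rho$. The posterior density $\rho^{(n)}(\theta)\propto\rho(\theta)\prod_{i\le n}f(X_i-\theta)$ is locally absolutely continuous, with logarithmic derivative
$$S_n(\theta)=\ell(\theta)+\sum_{i\le n}\psi(X_i-\theta).$$
Hence $J_n=\mathsf E_m[S_n(\Theta)^2\mid\mathcal F_n]$, and the same holds at finite stopping times.

In the filtration enlarged by $\Theta$, the process $S_n(\Theta)=\ell(\Theta)+\sum_{i\le n}\psi(\varepsilon_i)$ is a random walk with centered increments of variance $I$. Wald's second identity gives $\mathsf E_m[J_\tau]=J_0+I\,\mathsf E_m[\tau]$.

Since $J_n$ and $V_n$ are almost surely finite, $\rho^{(n)}$ and $\theta\rho^{(n)}$ are integrable and have integrable derivatives. Integration by parts gives $\mathsf E_m[S_n(\Theta)\mid\mathcal F_n]=0$ and
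$$\operatorname{Cov}(\Theta,S_n(\Theta)\mid\mathcal F_n)=-1,\qquad Q_n=\operatorname{Var}(S_n(\Theta)+nI\Theta\mid\mathcal F_n). \tag{18}$$
The Cauchy–Schwarz inequality yields $J_nV_n\ge1$. For $K>1$, average over the coordinates. The inequality $J_nV_n\ge1$ is preserved, again by Cauchy–Schwarz. ∎

## Appendix B. Local Fluctuations of the Score

Let $K=1$. Here and in Appendix C, $N\ge1$ is a free parameter, with $\sigma=(NI)^{-1/2}$ and $\eta=\sigma^h$. Constants do not depend on $N$, and expectations are under $P_m$.

**Increments.** Put $\psi_z=\psi(\varepsilon-z)-\psi(\varepsilon)$. There is $h'\in[h,1]$, with $h'>h$ unless $\gamma=h+1/2$, such that
$$\mathsf E[\psi_z^2]\le C|z|^{2h'}\qquad\text{for all }z. \tag{19}$$
For $\gamma<3/2$, take $h'=\gamma-1/2$, bound $f$ by $f(0)$, and use the homogeneity of $\psi$. For $\gamma\ge3/2$ and $h'\in[\gamma-1,1]$,
$$|\psi(x-z)-\psi(x)|\le C\min\{|z|^{\gamma-1},|z||x|^{\gamma-2}\}\le C|z|^{h'}|x|^{\gamma-1-h'} .$$
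This gives (19) with $h'=1$ if $\gamma>3/2$, and with any $h'\in(\max\{h,1/2\},1)$ if $\gamma=3/2$.

Next, as $\sigma\to0$,
$$\sigma^{-2h}\,\mathsf E[(\psi_{\sigma u}-\psi_{\sigma u'})^2]\to\kappa|u-u'|^{2h}. \tag{20}$$
If $\gamma=h+1/2$, the left side equals $\int(\psi(x-u)-\psi(x-u'))^2f(\sigma x)\,dx$, and dominated convergence applies. Otherwise, (20) follows from (19).

As $z\to0$, the variables $\psi_z/|z|^h$ are bounded in $L^2$. They tend to zero almost surely, because $h<1$ and $\psi$ is differentiable away from the origin. They therefore tend to zero weakly, so
$$\mathsf E[\psi(\varepsilon)\psi_z]=o(|z|^h). \tag{21}$$
From $f'=-\psi f$ and Fubini's theorem,
$$\mathsf E[\psi_z]+Iz=-\int_0^z\mathsf E[\psi(\varepsilon)\psi_x]\,dx. \tag{22}$$
This expression is $o(|z|^{1+h})$ at zero, and its modulus is at most $C|z|^{1+h'}$ everywhere.

**The score process.** Let $w(u)=\frac52(1+|u|)^{-6}$, and let $\|\cdot\|_w$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(w)$. Note that $w$ is a probability density and $u^2\in L^2(w)$. Define
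$$\bar\psi(x)=\int\psi(x-\sigma u)w(u)\,du,\qquad \xi_i(u)=\sigma^{1-h}\bigl[\psi(\varepsilon_i-\sigma u)-\bar\psi(\varepsilon_i)+I\sigma u\bigr].$$
With $Z_n=\sigma\sum_{i\le n}\bar\psi(\varepsilon_i)$ and $Y_n=\sum_{i\le n}\xi_i$, we obtain the exact decomposition
$$\sigma\sum_{i\le n}\psi(\varepsilon_i-\sigma u)=Z_n-\tilde nu+\eta Y_n(u). \tag{23}$$

The function $\xi_i$ is $\sigma^{1-h}(\psi_{\sigma u}+I\sigma u)$ minus its $w$-mean. By (19), (22) and dominated convergence,
$$\mathsf E\|\xi_i\|_w^2\le C\sigma^2,\qquad \|\mathsf E\xi_i\|_w\le C\sigma^2,\qquad \|\mathsf E\xi_i\|_w=o(\sigma^2). \tag{24}$$
There is also the deterministic bound
$$\|\xi_i\|_w\le C\sigma^{\min\{1,\gamma\}-h}, \tag{25}$$
whose exponent is positive. For $\gamma\ge1$, it follows from $|\psi_z|\le C|z|^{\gamma-1}$. For $\gamma<1$, it follows from $\sup_x\int|x-\sigma u|^{2\gamma-2}w(u)\,du\le C\sigma^{2\gamma-2}$.

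For a Hilbert-valued martingale, the Burkholder–Davis–Gundy inequality [19] bounds the $j$th moment of the maximal norm by a constant times the $(j/2)$th moment of the quadratic variation. Here the quadratic variation is $\sum_{i\le2N}\|\xi_i-\mathsf E\xi_i\|_w^2$. Its terms are independent and uniformly bounded, and its mean is bounded. It therefore has bounded exponential moments. Consequently,
$$Y^*=\max_{n\le2N}\|Y_n\|_w\quad\text{has all moments bounded uniformly in }N. \tag{26}$$

**The limit.** Let $B$ be a two-sided fractional Brownian motion with $\mathsf E[(B(u)-B(u'))^2]=|u-u'|^{2h}$, and let $\zeta$ be an independent standard normal variable. We claim that, in $\mathbb R\times L^2(w)$,
$$(Z_{\lfloor N\rfloor},Y_{\lfloor N\rfloor})\Rightarrow(\zeta,Y),\qquad Y=\sqrt{\kappa/I}\,\Bigl(B-\int Bw\Bigr). \tag{27}$$

Since $\int\xi_iw=0$, it suffices to test against $e\in L^2(w)$ with $\int ew=0$. By (19), (20), (22) and dominated convergence,
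$$N\operatorname{Var}\langle\xi_1,e\rangle\to-\frac\kappa{2I}\iint|u-u'|^{2h}e(u)e(u')w(u)w(u')\,du\,du'=\operatorname{Var}\langle Y,e\rangle,$$
$$N\,\mathsf E\|\xi_1-\mathsf E\xi_1\|_w^2\to\frac\kappa{2I}\iint|u-u'|^{2h}w(u)w(u')\,du\,du'=\mathsf E\|Y\|_w^2 .$$
The variable $\bar\psi(\varepsilon)$ is centered and tends to $\psi(\varepsilon)$ in $L^2$. We may therefore replace $Z_{\lfloor N\rfloor}$ by $\sigma\sum_{i\le N}\psi(\varepsilon_i)$. By (19) and (21), the covariance of this sum with $\langle Y_{\lfloor N\rfloor},e\rangle$ tends to zero.

The Lindeberg theorem, (24) and (25) now give convergence of finite-dimensional projections. In an orthonormal basis, the two limits above show that the variance outside the first $j$ coordinates converges to that of $Y$. The latter vanishes as $j\to\infty$, which proves (27).

Finally, Doob's inequality and (24) give, for fixed $\epsilon\in(0,1/2)$,
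$$\mathsf E\max_{|n-N|\le\epsilon N}\Bigl(|Z_n-Z_{\lfloor N\rfloor}|^2+\|Y_n-Y_{\lfloor N\rfloor}\|_w^2\Bigr)\le C\epsilon+o(1).$$
Hence, whenever $\tilde\nu\to1$ in probability,
$$|Z_\nu-Z_{\lfloor N\rfloor}|+\|Y_\nu-Y_{\lfloor N\rfloor}\|_w=o_P(1). \tag{28}$$

## Appendix C. Proofs of Lemmas 2 and 3

First let $K=1$ and $N/2\le n\le2N$. Consider the rescaled posterior $\omega_n(u)=\sigma\rho^{(n)}(\Theta+\sigma u)$, and put $\ell_\sigma(u)=\sigma\ell(\Theta+\sigma u)$. By (18) and (23),
$$q_n=\operatorname{Var}_{\omega_n}(\ell_\sigma+\eta Y_n),\qquad \tilde nv_n-1=\operatorname{Cov}_{\omega_n}(u,\ell_\sigma+\eta Y_n). \tag{29}$$
Moreover, $\int\ell_\sigma^2\omega_n\le\sigma^2L^*$, where $L^*=\sup_n\mathsf E[\ell(\Theta)^2\mid\mathcal F_n]$. By A2 and Doob's inequality, $L^*\in L^\varrho$.

**An envelope for the posterior.** Let $\bar X$ be the mean of the first $\lceil N/2\rceil$ observations, and put $W_0=(1+|\bar X-\Theta|/\sigma)^{14}$. All moments of $W_0$ are bounded uniformly in $N$. Since $\bar X$ is $\mathcal F_n$-measurable, the triangle inequality gives
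$$\int(1+|u|)^{14}\omega_n(u)\,du\le W:=W_0\sup_j\mathsf E[W_0\mid\mathcal F_j].$$
By Doob's inequality, all moments of $W$ are bounded uniformly in $N$ as well.

The Fisher information of $\omega_n$ is $\sigma^2J_n=q_n+2\tilde n-\tilde n^2v_n\le q_n+4$. By Cauchy–Schwarz and Markov's inequality,
$$\omega_n(u)\le\int_{|x|\ge|u|}|\omega_n'(x)|\,dx\le\sqrt{(q_n+4)W}\,(1+|u|)^{-7}. \tag{30}$$

*Proof of Lemma 2.* Put $F=\eta^2\sqrt W\,(Y^*)^2$. By (29) and (30),
$$q_n\le2\sigma^2L^*+F\sqrt{q_n+4}\le2\sigma^2L^*+\tfrac12q_n+\tfrac12F^2+2F .$$
Since $q_n$ is finite, $q_n\le4\sigma^2L^*+F^2+4F$. The right side does not depend on $n$. By (26), its $L^\varrho$-norm is at most $C\eta^2$.

Thus $\max_{N/2\le n\le2N}Q_n$ has $L^\varrho$-norm at most $C\eta^2/\sigma^2\le CN^{1-h}$. Sum this bound over $N=1,2,4,\ldots$ up to $L$, and add $Q_0=J_0$. Since $h<1$, the sum is at most $CL^{1-h}$. For $K>1$, note that $Q_n$ is the average of the coordinatewise quantities. ∎

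*Proof of Lemma 3.* With probability tending to one, $N/2\le\nu\le2N$. Integrating (23) gives
$$\frac{\omega_\nu(u)}{\omega_\nu(0)}=\frac{\rho(\Theta+\sigma u)}{\rho(\Theta)}\exp\Bigl(Z_\nu u-\frac{\tilde\nu u^2}2+\eta\int_0^uY_\nu(x)\,dx\Bigr).$$
The density $\rho$ is continuous, and $\rho(\Theta)>0$ almost surely. By (26)–(28), the right side equals $\exp(Z_{\lfloor N\rfloor}u-u^2/2+o_P(1))$, uniformly on compact sets.

By (30) and Lemma 2, $\omega_\nu(u)\le O_P(1)(1+|u|)^{-7}$. The mass outside a large compact set is therefore small, which identifies the normalizing constant. The same bound controls $\omega_\nu/w$ outside that set. Writing $\varphi_z$ for the $\mathcal N(z,1)$ density, we conclude that
$$\sup_u\frac{|\omega_\nu(u)-\varphi_{Z_{\lfloor N\rfloor}}(u)|}{w(u)}=o_P(1). \tag{31}$$

The norm of $\ell_\sigma$ in $L^2(\omega_\nu)$ is at most $\sigma\sqrt{L^*}=o_P(\eta)$, and $v_\nu\le W=O_P(1)$. Hence (28), (29) and (31) give both expansions of the lemma, with
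$$G_t=\operatorname{Cov}_{\varphi_z}(u,Y_{\lfloor N\rfloor}),\qquad U_t=\operatorname{Var}_{\varphi_z}(Y_{\lfloor N\rfloor}),\qquad z=Z_{\lfloor N\rfloor}.$$
These functionals are continuous on $\mathbb R\times L^2(w)$, so they converge in distribution by (27). The process $B$ has stationary increments and is independent of $\zeta$. The limit can therefore be evaluated at $z=0$:
$$G=\sqrt{\kappa/I}\int uB(u)\varphi_0(u)\,du,\qquad U=\frac\kappa I\operatorname{Var}_{\varphi_0}(B).$$
Thus $G$ is a centered normal variable. With independent standard normal variables $\zeta,\zeta'$,
$$\mathsf E[U]=\frac\kappa{2I}\,\mathsf E|\zeta-\zeta'|^{2h}=c,\qquad \mathsf E[G^2]=-\frac\kappa{2I}\,\mathsf E\bigl[\zeta\zeta'|\zeta-\zeta'|^{2h}\bigr].$$

The variables $\zeta_\pm=(\zeta\pm\zeta')/\sqrt2$ are independent and standard normal. We have $\zeta\zeta'=(\zeta_+^2-\zeta_-^2)/2$ and $\mathsf E|\zeta_-|^{2h+2}=(2h+1)\mathsf E|\zeta_-|^{2h}$. It follows that
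$$\mathsf E\bigl[\zeta\zeta'|\zeta-\zeta'|^{2h}\bigr]=-h\,\mathsf E|\zeta-\zeta'|^{2h},$$
and hence $\mathsf E[G^2]=hc$.

No measurability of $\nu$ with respect to a particular coordinate was used. For $K>1$, the expansions therefore hold for each coordinate and can be averaged. The $K$ limiting pairs are independent. Averaging divides the variance of $G$ by $K$ and leaves $\mathsf E[U]$ unchanged. ∎

## Appendix D. Proof of Lemma 4

For $\gamma\le2$, the function $\exp(-|x|^\gamma)$ is the characteristic function of a symmetric stable law. By Fourier inversion, the characteristic functions $\hat f_m$ are nonnegative. Since they are distinct, so are their squares.

Choose finitely many frequencies $\vartheta$ that separate the functions $\hat f_m^2$. In the first coordinate, the variables $\cos(\vartheta(X_{2i}-X_{2i-1}))$ are bounded and independent over $i$ under $P_m$, with mean $\hat f_m(\vartheta)^2$. Let $\delta_n$ select the hypothesis whose vector of means is closest to the empirical vector at time $n$. By Hoeffding's inequality, its error probabilities are at most $Ce^{-2a_0n}$ for some $a_0>0$.

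For $i\ne m$, let $L^i_j$ be the marginal likelihood ratio of $\mathrm H_i$ to $\mathrm H_m$ at time $j$. It is a nonnegative $P_m$-martingale. The maximal inequality, conditionally on $\mathcal F_n$, gives
$$P_m\Bigl(\sup_{j\ge n}L^i_j>z\Bigr)\le P_m(\delta_n\ne m)+\frac{P_i(\delta_n=m)}z .$$
Since $1-p_{m,j}\le p_m^{-1}\max_{i\ne m}L^i_j$, the choice $z=p_me^{-a_0n}$ and a union bound prove the lemma. ∎
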